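# One Attention Layer Is a Sliding Window: Tight Limits on In-Context Learning of Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-layer transformers learn to predict a random Markov chain from its context, while one-layer transformers stall at unigram statistics. Known lower bounds for this task concern worst-case inputs and do not constrain the loss being trained. We determine that loss up to logarithmic factors. Define the size $S$ of a one-layer transformer as, roughly, its total head dimension times the depth of its MLP. On $k$-state chains with a uniform Dirichlet prior, its excess cross-entropy is $\tilde\Omega(\min\{1,k^2/S\})$ at every context length. The bound allows arbitrary real weights, infinite precision and any positional encoding, and it is matched by a model that reads only the last $S$ tokens. The improvement over uniform guessing is at most $\tilde O((S+k)/k^2)$. For $n$-grams, a floor of order $1/S$ persists, up to a logarithm, until keys and values can see $n$ consecutive tokens. A second layer removes the floor entirely: two attention heads of width $3k$, with no MLP, can approach the Bayes loss on long contexts for any prior over stationary mixing sources of full support.

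## 1 Introduction

A transformer can attend to every token in its context, but it may be unable to learn from all of them. Edelman et al. (2024) introduced a task on which this can be measured. In *in-context learning of Markov chains* (ICL-MC), every sequence comes from a fresh random transition matrix. Their two-layer models pass from uniform predictions to unigram statistics, and then to bigram statistics computed by a *statistical induction head*. Their one-layer models never get past unigrams, with or without MLPs.

The usual explanation is that one layer cannot implement an induction head. This is a theorem for worst-case inputs, but it does not explain the experiment. Low loss requires only an estimate of a few transition probabilities on typical sequences, and a long context contains that information many times over. In fact, a one-layer model whose size is independent of the context length can reach any fixed accuracy. The question is how accuracy depends on size, and whether a longer context or higher precision can substitute for size.

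We answer this question and two others left open by that work.

- **One layer has an effective context length equal to its size.** The best excess risk at size $S$ is $\tilde\Theta(\min\{1,k^2/S\})$ for every context length $t\ge S$ (Theorem 3.1 and Proposition 2.1).

- **The unigram plateau is forced by the architecture.** With size $\tilde O(k)$, one layer gains only $\tilde O(1/k)$ nats over uniform guessing, which is the scale of the unigram signal. A constant gain requires size $\tilde\Omega(k^2)$ (Theorem 3.1).

- **Each $n$-gram order needs one more token of receptive field.** Place arbitrary local processing below a global attention layer. At bounded size the excess risk stays bounded away from zero unless that processing sees $n$ tokens (Theorem 3.2).

- **Two attention heads have no floor.** The induction head of Edelman et al. outputs probabilities where the loss requires log-probabilities, and their single-head models did not learn trigrams. Neither is a limit of their architecture, which can approach the Bayes loss at every order (Theorem 3.3).

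### 1.1 Related Work

**In-context Markov chains.** Induction heads were identified by Elhage et al. (2021). Their formation on Markov data is studied by Bietti et al. (2023), Edelman et al. (2024), Nichani et al. (2024), Chen et al. (2024) and Gibson et al. (2026). Varre et al. (2025) show that lower-order estimators are nearly stationary points. Our lower bounds apply to all weights, however they are trained.

**One-layer lower bounds.** Sanford et al. (2024) prove that solving the induction task on all inputs of length $t$ requires heads $\times$ dimension $\times$ precision to be $\Omega(t)$. Rajaraman et al. (2024) give a related bound for representing the empirical conditional distribution. Peng et al. (2024) prove an average-case bound for function composition at finite precision. Kozachinskiy et al. (2025) remove the precision assumption for exact computation by treating one part of the attention sum as the parameter of a VC class. Our Lemma A.1 uses their idea. To our knowledge, no earlier result bounds the ICL-MC population loss of general one-layer transformers away from the Bayes loss on long contexts.

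**Constructions.** For higher-order chains, Nichani et al. (2024) and D'Angelo et al. (2026) use one head per lag. Rajaraman et al. (2024) use three single-head layers. Ekbote et al. (2025) reduce this to two, using MLPs, layer normalization and a ReLU in place of the output softmax. Theorem 3.3 needs none of these and covers non-Markov sources. Unlike those constructions, it is purely asymptotic.

**Estimation under constraints.** Hadar et al. (2019) show that estimating a correlation with $B$ bits of communication incurs squared error of order $1/B$. Barnes et al. (2020) derive communication bounds from the van Trees inequality (Gill and Levit, 1995). Kremer et al. (1999) relate VC dimension to communication under product distributions. These ideas guide our proof. We also use a splitting in the spirit of Nummelin (1978), and $2\times2$ perturbations that preserve the stationary law, which are familiar from minimax bounds (for example arXiv:2612.27428). The main new step is to extract independent parties from one dependent trajectory with no loss in $t$ and only logarithmic loss in $k$.

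## 2 Setup

### 2.1 ICL-MC Task

Fix $k,n\ge2$. For each context in $[k]^{n-1}$, draw the next-token distribution independently from $\mathrm{Dir}(1,\dots,1)$. Let $(x_j)_{j\in\mathbb Z}$ be the resulting stationary process. The states $X_j=(x_{j-n+2},\dots,x_j)$ form a Markov chain with transition matrix $P$ and stationary law $\pi$. ICL-MC is the case $n=2$.

A predictor maps $x_1,\dots,x_t$ to a distribution $\hat p$. Its loss and excess risk are
$$
\mathcal L_t=-\mathbb E\log\hat p(x_{t+1}),\qquad \mathcal R_t=\mathbb E\,\mathrm{KL}\big(\Pr[x_{t+1}=\cdot\mid X_t,P]\,\big\|\,\hat p\big).
$$
The expectations include the prior. The symbols $\tilde O,\tilde\Omega,\tilde\Theta$ hide powers of $\log(kS)$, and never hide a dependence on $t$.

### 2.2 Baseline Strategies

**Unigrams.** For $n=2$, token frequencies reveal $\pi$. This law is close to uniform when $k$ is large (Lemma A.4), so predicting it gains only $\tilde O(1/k)$ over the uniform loss $\log k$. Knowing $P$ gains a constant.

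**Counting in a window.** Let $c_b$ count the indices $t-w\le j<t$ with $X_j=X_t$ and $x_{j+1}=b$, and predict $\hat p_w(b)\propto c_b+1$. For every $M\ge1$, some $w<M$ satisfies
$$
\mathcal R_t(\hat p_w)\le \frac{k^n\log(M+1)}{M}\qquad\text{for all }t\ge M+n. \tag{1}
$$
This is the standard reduction to redundancy (see Han et al., 2021). By stationarity, the risks for $w=0,\dots,M-1$ sum to the expected redundancy of the add-one code on $M$ transitions. Each of the $k^{n-1}$ contexts contributes at most $\log\binom{M+k-1}{k-1}\le k\log(M+1)$.

### 2.3 Architectures

**One global layer.** A model has *receptive field* $r$ if position $j$ is represented by $\bar x_j=(x_{\max(1,j-r+1)},\dots,x_j)$. It has $H$ heads, with outputs
$$
o_h=\frac{\sum_{j\le t}e^{A_h(j,\bar x_t,\bar x_j)}\,U_h(j,\bar x_t,\bar x_j)}{\sum_{j\le t}e^{A_h(j,\bar x_t,\bar x_j)}}\in\mathbb R^{d_h}.
$$
The scores $A_h$ and values $U_h$ are arbitrary functions. A ReLU network maps $(o_1,\dots,o_H)$ to logits $f\in\mathbb R^k$, and $\hat p=\mathrm{softmax}(f)$. This network has $D\ge0$ hidden layers and $N$ units, counting the outputs. It may have skip connections, and its weights may depend on $t$ and $\bar x_t$. The *size* is
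$$
S=m(D+1)\log_2(2HN),\qquad m=\sum_h(d_h+1).
$$

A *one-layer transformer* is a model with $r=1$. This includes absolute, relative and rotary position encodings, and residual connections. Larger $r$ covers convolutions or local attention layers below the global one. We place no restriction on weights or precision.

**Two attention-only layers.** In the architecture of Edelman et al. (2024), each layer has one head and performs the update
$$
h_i\leftarrow h_i+\sum_{j\le i}\mathrm{softmax}_j\!\left(\frac{(h_iW_Q+v_{i-j+1})(h_jW_K)^\top}{\sqrt d}\right)h_jW_V. \tag{2}
$$
The logits are a linear function of the final $h_t\in\mathbb R^d$.

**Proposition 2.1 (Window Construction).** *Let $t\ge M+n$. Excess risk at most $2k^n\log(M+1)/M$ is attained by each of the following, with $N$ polynomial in $k,n,M$:*

1. *a one-layer transformer with $M+n$ heads of value dimension one and $D=3$;*
2. *a model with receptive field $n$, one head of value dimension $k^n$, and $D=1$.*

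*Proof.* Take $w$ from (1). For the first model, let head $l$ attend to lag $l$ and copy the token as an integer. One ReLU layer computes absolute differences between tokens, and between tokens and constants. A second computes each match indicator as $\mathrm{ReLU}(1-\text{sum of differences})$. A third interpolates $c_b\mapsto\log(1+c_b)$ on the integers.

For the second model, average the one-hot encodings of the last $w$ $n$-grams and use the same interpolation. Finite scores approximate these attention patterns arbitrarily well, and the factor 2 absorbs the error. ∎

## 3 Main Findings

### 3.1 One layer does no better than a window

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, for all $k\ge2$ and $t\ge1$, every one-layer transformer of size $S$ satisfies, on ICL-MC,*
$$
\text{(a)}\quad\mathcal R_t\ge c\min\Big\{1,\frac{k^2}{S\log^7(kS)}\Big\},\qquad\qquad
\text{(b)}\quad\mathcal L_t\ge\log k-C\,\frac{S+k}{k^2}\log^C(kS).
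$$

See Appendix A for the proof. Part (a) and Proposition 2.1 show that the optimal excess risk is $\tilde\Theta(\min\{1,k^2/S\})$ whenever $t\ge S$. Both bounds hold at each position, so they also hold for the training loss averaged over positions.

Part (b) describes small models. If the total head dimension is $\tilde O(k)$ and the MLP has bounded depth and polynomial width, the gain over uniform guessing is $\tilde O(1/k)$. This remains true on contexts long enough to determine $P$ almost exactly.

### 3.2 Insights from the Proof

**Hiding from unigrams.** We perturb two rows of $P$ in opposite directions so that $\pi$ stays fixed. The correct prediction changes, so an accurate model must respond to the perturbation.

**The response is a pure interaction.** The derivative of the law of the sequence is a sum over positions. Each term is a product of a left factor and a right factor, both of total mass zero. After revealing suitable information, we can give the left pieces to one party and the right pieces to another, with independent inputs.

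**Attention only adds the two contributions.** The output depends on $s+w$, where $s,w\in\mathbb R^m$ are the two parties' attention sums. As $w$ varies, the functions $s\mapsto f(s+w)$ have metric entropy $\tilde O(S)$, whatever the precision. Chaining then bounds the response by about $\sqrt S$ times the estimation error. For an unrestricted predictor the factor would be $\sqrt t$.

**Where $k^2$ comes from.** A row has about $k$ free parameters. The second factor of $k$ arises because the party holding the successors does not know which of them follow the query token.

### 3.3 Beyond Bigrams: Receptive Fields

**Theorem 3.2.** *Fix $k,n\ge2$. There is $c_{k,n}>0$ such that, on the $n$-gram task, every model of size $S$ and receptive field $r\le n-1$ satisfies*
$$
\mathcal R_t\ge\frac{c_{k,n}}{S\log S}\qquad\text{for all }t\ge1.
$$

Proposition 2.1 matches this up to logarithms already at $r=1$. The rate therefore does not improve as $r$ grows from $1$ to $n-1$, and it changes abruptly at $r=n$. With a bounded-depth MLP of polynomial width, excess risk $O(\log t/t)$ requires total head dimension $t/\mathrm{polylog}(t)$ when $r<n$. One head of constant dimension suffices when $r=n$.

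### 3.4 Two attention heads approach the Bayes loss

Call a stationary law $\mu$ on $[k]^{\mathbb Z}$ *regular* if it is mixing in the sense of ergodic theory and gives every finite word positive probability. Let $h(\mu)$ be its entropy rate. If $\mu$ is drawn from a prior $\Pi$, every predictor has loss at least $\mathbb E_\Pi h(\mu)$.

**Theorem 3.3.** *For every prior $\Pi$ on regular laws and every $\epsilon>0$, there is a two-layer transformer of the form (2), with one head per layer and $d=3k$, such that*
$$
\limsup_{t\to\infty}\mathcal L_t\le\mathbb E_\Pi h(\mu)+\epsilon.
$$
*In particular, for every $n$, some such transformer has $\limsup_t\mathcal R_t\le\epsilon$ on the $n$-gram task.*

The circuit differs from an induction head. The second layer divides the context into interleaved classes of positions, each standing for a hypothesis about the source and the recent tokens. The softmax selects a nearly correct hypothesis, and that class outputs stored logits. The construction relies on rare events and needs enormous weights and contexts.

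## 4 Conclusion and Discussion

On ICL-MC, a single attention layer achieves what it would by storing recent tokens and counting, up to logarithmic factors. Longer contexts, position encodings and precision do not change this. Under the same freedom in weights and precision, two layers of fixed width have no asymptotic barrier.

Our results concern representation, and do not describe which solutions gradient descent finds. The lower bounds assume a ReLU readout, but use it only through Lemma A.1, so they extend to any readout with a similar entropy bound. It remains open to remove the logarithms in Theorem 3.1 and to find the context length needed in Theorem 3.3.

## A Proofs

**Setup and notation.** Constants $c,C$ may change from line to line. In Sections A.1–A.4 the model has receptive field at most $n-1$.

Fix a state $a$, and write $\mathbb E_a$ for expectation given $P$ and $X_t=a$. On this event the logits are a fixed function of
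$$
\sum_{j=1}^t\phi_j(X_j)\in\mathbb R^m,
$$
where $\phi_j$ lists the contribution of position $j$ to each head's numerator and denominator.

Let $Q(x,y)=\pi(x)P(x,y)$. Fix a state $a'\ne a$ and a set $G$ of $K$ disjoint ordered pairs $p=(b,b')$ of states. Write $Q(a,p)=Q(a,b)+Q(a,b')$, and define $P(a,p)$ likewise. We require
$$
\delta_p:=\min\{Q(a,b),Q(a,b'),Q(a',b),Q(a',b')\}>0.
$$
Put $\varsigma=\mathbf 1_a-\mathbf 1_{a'}$ and $\varsigma_p=\mathbf 1_b-\mathbf 1_{b'}$. Let $\partial_p$ be the derivative with respect to $Q$ in the direction $\varsigma(x)\varsigma_p(y)$. This direction preserves both marginals of $Q$, so it fixes $\pi$.

Index the logits by the successors of $a$. For $L\in(0,\infty]$, set $g_b=\max\{f_b-\max f,\,-L\}$. We use test functions $F_p=\psi(g_b-g_{b'})-\theta_p\in[-1,1]$ of two types.

- **Type I:** $L=\infty$, $\psi$ is the logistic function, and $\theta_p=Q(a,b)/Q(a,p)$.
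- **Type II:** $L=2\log k$, $\psi(z)=z/L$, and $\theta_p=0$.

For Type I, the chain rule for KL and Pinsker's inequality give
$$
\pi(a)\,\mathbb E_a\mathrm{KL}(P(a,\cdot)\|\hat p)\ge2\sum_{p\in G}Q(a,p)\,\mathbb E_aF_p^2. \tag{A.1}
$$

We use two published facts.

- If $M\ge m$, then $M$ polynomials of degree at most $H$ in $m$ variables have at most $(8eHM/m)^m$ sign patterns in $\{-,0,+\}^M$ (Warren, 1968; Goldberg and Jerrum, 1995).
- A class of $[-1,1]$-valued functions with pseudo-dimension at most $V$, where $V\ge1$, has an $\eta$-net of log-size at most $CV\log(1/\eta)$ in $L^2$ of any probability measure, for every $\eta\le1/2$ (Haussler, 1995).

### A.1 Two independent parties

Below, $s\in\mathbb R^m$ has positive denominator coordinates and $w\in\mathbb R^m$ has nonnegative ones.

**Lemma A.1.** *For any finitely supported law of $s$, define $\|\varphi\|^2=\sum_{p\in G}\mathbb E\varphi_p(s)^2$. For $\eta\le1/2$, the family of functions $(s,p)\mapsto F_p(s+w)$, indexed by $w$, has an $\eta\sqrt K$-net of log-size at most $CS\log(1/\eta)$.*

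*Proof.* Suppose the functions $(s,b,b')\mapsto(g_b-g_{b'})(s+w)$ shatter $M\ge m$ inputs with thresholds. Partition the set of $w$ in $D+2$ rounds, recording signs at all $M$ inputs. The first $D$ rounds record the preactivations of successive hidden layers. The next records all $f_b-f_{b'}$ and, if $L<\infty$, all $f_b-f_{b'}+L$. The last records the threshold comparisons.

A round involves at most $2MN^2$ quantities. On a cell of the earlier rounds, each is affine in the head outputs. Multiplying by the $H$ positive denominators turns it into a polynomial in $w$ of degree at most $H$. Hence
$$
2^M\le(16eHN^2M/m)^{m(D+2)}.
$$
Since $D\le N$, this gives $M\le CS$. Composing with the monotone map $\psi$ does not increase pseudo-dimension, and subtracting $\theta_p$ preserves distances. Apply Haussler's bound with $p$ uniform on $G$. ∎

**Lemma A.2.** *Let $A,B$ be independent with finite ranges. Let $u_i(A)$ be centered and uncorrelated, with $\mathbb Eu_i^2\le\sigma^2$. Let $v_i(B)$ be centered and independent, with $|v_i|\le1$. Fix labels $p_i\in G$. Write $F_p=F_p(s(A)+w(B))$ and $\|F\|^2=\sum_p\mathbb EF_p^2$. Then, for $\eta\le1/2$,*
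$$
\Big|\mathbb E\sum_iF_{p_i}u_iv_i\Big|\le C\sigma\sqrt{S\log(1/\eta)}\,\big(\|F\|+\eta\sqrt K\big).
$$

The bound does not depend on the number of terms.

*Proof.* For $\varphi=(\varphi_p(A))_{p\in G}$, let $Y_\varphi=\sum_iv_i\,\mathbb E_A[\varphi_{p_i}u_i]$. The left side is $|\mathbb EY_{\varphi^B}|$, where $\varphi^B=F(s(\cdot)+w(B))$. Bessel's inequality, applied to each label separately, gives
$$
\sum_i\big(\mathbb E_A[\varphi_{p_i}u_i]\big)^2\le\sigma^2\|\varphi\|^2.
$$
By Hoeffding's inequality, $Y_\varphi$ is sub-Gaussian with variance proxy $\sigma^2\|\varphi\|^2$. Thus $\mathbb E\max_{\varphi\in\Phi}Y_\varphi^2/\|\varphi\|^2\le C\sigma^2\log(2|\Phi|)$ for any finite set $\Phi$ of nonzero functions. By Cauchy–Schwarz, any $B$-dependent choice of $\varphi$ from a finite set $\Phi$ satisfies
$$
\mathbb E|Y_\varphi|\le C\sigma\sqrt{\log(2|\Phi|)}\,\big(\mathbb E\|\varphi\|^2\big)^{1/2}.
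$$

Let $\varphi^l$ be a closest point to $\varphi^B$ in the net of radius $2^{-l}\eta\sqrt K$ from Lemma A.1. Applied to $\varphi^0$, the last display gives the claimed bound. Applied to $\varphi^l-\varphi^{l-1}$, it gives $C\sigma\sqrt{S\log(2^l/\eta)}\,2^{-l}\eta\sqrt K$. Since $Y_\varphi$ is linear in $\varphi$, summing over $l\ge1$ finishes the proof. ∎

### A.2 The response to a perturbation

Let $\nu_p(x)=\min\{P(x,b),P(x,b')\}$. Suppose that for some $R_0\ge1$, $\Lambda\ge1$, $\rho\in(0,1)$ and $\sigma>0$, the following hold for all states $x,y,z$ and all $p\in G$:
$$
\Big|\frac{\pi(y)}{P^R(x,y)}-1\Big|\le\Lambda\rho^R\quad\text{for }R\ge R_0, \tag{A.2}
$$
$$
\sum_{x\in\{a,a'\}}P(z,x)\nu_p(x)\le\sigma^2\sum_xP(z,x)\nu_p(x),\qquad Q(a,y)+Q(a',y)\le\sigma^2\pi(y). \tag{A.3}
$$
Condition (A.3) always holds with $\sigma=1$. Write $(\partial_p\mathbb E_a)[F_p]$ for the derivative of the expectation with the function $F_p$ held fixed.

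**Lemma A.3.** *Let $|W_p|\le\delta_p$, $\eta\le1/2$ and $\|F\|^2=\sum_p\mathbb E_aF_p^2$. For every $t$,*
$$
\Big|\sum_pW_p(\partial_p\mathbb E_a)[F_p]\Big|\le C_{R_0,\rho}\,\Lambda^2\sigma\sqrt{S\log(1/\eta)}\,\big(\|F\|+\eta\sqrt K\big).
$$

*Proof.* Since $\pi$ is fixed, differentiating the path probability shows that the sum on the left equals
$$
\sum_{j=1}^{t-1}\mathbb E_aT_j,\qquad T_j=\sum_pF_p\,\frac{W_p\,\varsigma(X_j)\,\varsigma_p(X_{j+1})}{Q(X_j,X_{j+1})}.
$$

**First step: localize.** For each $j$, define
$$
\ell_R=\frac{\pi(X_j)}{P^R(X_{j-R},X_j)},\qquad \ell'_R=\frac{\pi(X_{j+R+1})}{P^R(X_{j+1},X_{j+R+1})}.
$$
By (A.2),
$$
1=\ell_{R_0}\ell'_{R_0}+\sum_{R>R_0}\big[(\ell_R-\ell_{R-1})\ell'_R+\ell_{R-1}(\ell'_R-\ell'_{R-1})\big].
$$
There are at most two terms for each $R$. Each has the form $\kappa\lambda_j\lambda'_j$, where $|\lambda_j|,|\lambda'_j|\le1$ and the constant $\kappa$ is at most $C_{R_0,\rho}\Lambda^2\rho^R$. It therefore suffices to prove, for one such term,
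$$
\Big|\sum_j\mathbb E_a[T_j\lambda_j\lambda'_j]\Big|\le CR\,\sigma\sqrt{S\log(1/\eta)}\,\big(\|F\|+\eta\sqrt K\big). \tag{A.4}
$$

Write
$$
y=X_{j-R},\quad\alpha=(X_{j-R+1},\dots,X_j),\quad\gamma=(X_{j+1},\dots,X_{j+R}),\quad y'=X_{j+R+1}.
$$
Let $P[\cdot]$ denote the product of transition probabilities along a path. For all $y,y',p$,
$$
\sum_\alpha P[y\alpha]\,\frac{\varsigma(X_j)}{\pi(X_j)}\,\lambda_j=0,\qquad\sum_\gamma P[\gamma y']\,\varsigma_p(X_{j+1})\,\lambda'_j=0. \tag{A.5}
$$
Indeed, with $\ell_R$ and $\ell'_R$ in place of $\lambda_j$ and $\lambda'_j$, the sums are $\sum_x\varsigma(x)=0$ and $\pi(y')\sum_x\varsigma_p(x)=0$. For $\ell_{R-1}$ and $\ell'_{R-1}$, make the same computation with $X_{j-R+1}$, respectively $X_{j+R}$, fixed. Linearity gives (A.5).

**Second step: positions near the query.** At most $R$ indices satisfy $j+R\ge t$. The pairs are disjoint, so $|T_j|\le\mathbf 1\{X_j\in\{a,a'\}\}\max_p|F_p|$. The second condition in (A.3) gives $\Pr(X_j\in\{a,a'\}\mid X_t=a)\le\sigma^2$. By Cauchy–Schwarz, each of these indices contributes at most $\sigma\|F\|$.

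**Third step: split the chain.** Divide the other indices into $2R+1$ residue classes, and fix one class. Call $(\alpha,\gamma)$ the *slot* of $j$. The slots in the class are disjoint, are separated by single positions, and avoid position $t$. Reveal all states outside the slots. The slots are then independent.

Give the slots independent random labels. If $X_{j+1}$ lies in a pair $p\in G$, assign the label $p$ with probability $\nu_p(X_j)/P(X_j,X_{j+1})$. In all other cases leave the slot unlabeled. Reveal the labels and the contents of the unlabeled slots. A slot labeled $p$ now has law proportional to
$$
\big(P[y\alpha]\,\nu_p(X_j)\big)\cdot\big(\mathbf 1\{X_{j+1}\in p\}\,P[\gamma y']\big),
$$
so its two halves are independent. For such a slot, set
$$
u_j=\frac{W_p\,\varsigma(X_j)\,\lambda_j}{\pi(X_j)\,\nu_p(X_j)},\qquad v_j=\varsigma_p(X_{j+1})\,\lambda'_j.
$$
Both are conditionally centered by (A.5), and $|v_j|\le1$. Since $\pi(x)\nu_p(x)\ge\delta_p$ for $x\in\{a,a'\}$, we have $|u_j|\le\mathbf 1\{X_j\in\{a,a'\}\}$. Summing the first condition in (A.3) against $P^{R-1}(y,z)$ shows that the conditional second moment of $u_j$ is at most $\sigma^2$.

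Averaging over the labels shows that the class contributes exactly
$$
\mathbb E_a\sum_{j\text{ labeled}}F_{p_j}u_jv_j
$$
to the sum in (A.4). Let $A$ consist of the left halves of the labeled slots, and $B$ of the right halves. The attention sum is $s(A)+w(B)$, where $s$ also includes the revealed positions, among them $t$. Positions $j\le0$ contribute zero.

Apply Lemma A.2 conditionally on what was revealed, and then Jensen's inequality. Summing over the classes proves (A.4). ∎

### A.3 Proof of Theorem 3.2

Constants in this section depend on $k,n$. Let $u$ be the word $1^{n-2}$. Take $a=1u$, $a'=2u$, and the single pair $p=(u1,u2)$, with the Type I test function $F$.

The map $Q\mapsto P$ is a diffeomorphism from the relatively open polytope of positive stationary $n$-gram laws onto the set of positive $n$-gram kernels. The prior therefore has a positive continuous density on that polytope. Choose a smooth, compactly supported function $\chi$ on it with $\int\chi^2=1$. The prior density is at least $c\chi^2$.

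On the support of $\chi$, both $\delta_p$ and all entries of $P^{n-1}$ are bounded below. So (A.2) holds uniformly there by Doeblin's argument, and we take $\sigma=1$.

Put $\varepsilon^2=\int\chi^2\,\mathbb E_aF^2$. We have $\partial_p\theta_p=1/Q(a,p)\ge1$ and $\int\partial_p(\chi^2\,\mathbb E_aF)=0$. Lemma A.3 and Cauchy–Schwarz give
$$
1\le\int\chi^2\,\partial_p\theta_p=\int\chi^2(\partial_p\mathbb E_a)[F]+2\int\chi\,(\partial_p\chi)\,\mathbb E_aF\le C\sqrt{S\log(1/\eta)}\,(\varepsilon+\eta).
$$
Take $\eta=c'/S$, with $c'$ small enough that the $\eta$ term is at most $1/2$. Then $\varepsilon^2\ge c/(S\log S)$, and (A.1) gives $\mathcal R_t\ge c\varepsilon^2$. ∎

### A.4 Proof of Theorem 3.1

For bounded $k$, part (a) follows from Theorem 3.2, and part (b) is trivial for large $C$. So assume $k$ exceeds a large absolute constant.

Fix $a\ne a'$ and a set $G$ of $K=\lfloor(k-2)/2\rfloor$ disjoint ordered pairs avoiding $a$ and $a'$. Write $Z_{xy}=k^2Q(x,y)$.

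**Lemma A.4.** *With probability at least $1-k^{-20}$, all of the following hold.*

1. *$P(x,y)<C\log k/k$ for all $x,y$.*
2. *For all $y\ne y'$, both $k\pi(y)$ and $\frac1k\sum_xZ_{xy}Z_{xy'}$ differ from $1$ by less than $C\log^3k/\sqrt k$.*
3. *$\sum_{p\in G}P(x,p)\min_{z\in p}\min\{P(z,y),P(z,y')\}>c/k$ for all $x,y,y'$.*
4. *At least $ck$ pairs satisfy $\delta_p>c/k^2$ and $Q(a,p)<C/k^2$.*

*Proof.* Write $P(x,y)=E_{xy}/\sum_zE_{xz}$ with independent standard exponentials. Each estimate below fails with probability $O(k^{-30})$ after a union bound.

All $E_{xy}$ are $O(\log k)$, and all row sums are $k+O(\sqrt{k\log k})$. This gives item 1.

The sums $\sum_{z\ne x,y}E_{xz}E_{zy}$ and $\sum_xE_{xy}E_{xy'}$, for $y\ne y'$, have independent terms of mean one. Truncating the factors at $C\log k$ and applying Hoeffding's inequality shows that they equal $k+O(\sqrt k\log^3k)$. The first gives $kP^2(x,y)=1+O(\log^3k/\sqrt k)$, and hence the estimate for $\pi=\pi P^2$. It follows that $Z_{xy}=E_{xy}(1+O(\log^3k/\sqrt k))$. The second sum then completes item 2.

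For item 3, drop the pair containing $x$, if any, and replace $P$ by $E$. The remaining terms are independent, and each exceeds a constant with constant probability. For item 4, the events that the four exponentials of a pair lie in $[1,2]$ are independent and have constant probability. Hoeffding's inequality proves both items. ∎

**First step: fibers.** The *fiber* of $P$ is the set of positive transition matrices reached by moving $Q$ in the directions $\varsigma(x)\varsigma_p(y)$, $p\in G$. In the coordinates $(Q(a,b))_{(b,b')\in G}$ it is an open box, and $\delta_p$ is the distance to the nearer end of the $p$-th interval.

Let $\mathcal E$ be the union of the fibers that meet the event of Lemma A.4. Along a fiber, $\pi$ and the sum in item 3 are constant, and item 1 loses at most a factor of 2. So throughout $\mathcal E$,
$$
\pi(y)=\frac{1+o(1)}k,\qquad P(x,y)\le\frac{C\log k}k,\qquad\sum_zP(x,z)\min\{P(z,y),P(z,y')\}\ge\frac ck.
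$$
These give (A.3) with $\sigma^2=C\log^2k/k$.

Taking $y=y'$ gives $P^R(x,y)\ge c/k$ for $R\ge2$. It also gives convergence in total variation at an absolute geometric rate. One further transition yields $|P^R(x,y)-\pi(y)|\le C\rho^R\log k/k$. Hence (A.2) holds with $R_0=2$, an absolute $\rho$, and $\Lambda=C\log k$.

**Second step: the prior on a fiber.** Parametrize $P$ by $\pi$ and the rows other than $a'$. Differentiating $\pi(I-P)=0$ with those rows fixed gives
$$
\pi(a')\,dP(a',\cdot)=d\pi\,(I-P).
$$
In these coordinates the prior density is therefore proportional to $\pi(a')^{1-k}J$, where $J>0$ is the determinant of $I-P$ acting on row vectors of sum zero.

Along a fiber, $P$ changes by the fixed column vector $\varsigma/\pi$ times a row vector that is linear in the coordinates. So the conditional density, which is proportional to $J$, is affine and positive on the box. Since we may move each coordinate by up to $\delta_p$ in either direction,
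$$
\sum_p\delta_p\,|\partial_p\log J|\le1. \tag{A.6}
$$

**Third step: integration by parts.** Let $G'\subseteq G$ be constant on each fiber. Let $W_p$ be Lipschitz on fibers, with $|W_p|\le\delta_p$ on $\mathcal E$. Then $W_p$ vanishes at both ends of the $p$-th interval, so $\partial_p(JW_p\,\mathbb E_aF_p)$ integrates to zero on each fiber in $\mathcal E$.

Expand this derivative and sum over $p\in G'$. Bound the $\partial_pJ$ terms by (A.6), and the $\partial_p\mathbb E_a$ terms by Lemma A.3 with $\eta=1/(kS)$. Averaging over fibers gives
$$
\Big|\mathbb E\,\mathbf 1_{\mathcal E}\sum_{p\in G'}\big[(\partial_pW_p)\,\mathbb E_aF_p-W_p\,\partial_p\theta_p\big]\Big|\le C+\Gamma\varepsilon, \tag{A.7}
$$
where
$$
\Gamma=C\log^3k\,\sqrt{S\log(kS)},\qquad\varepsilon^2=\frac1k\,\mathbb E\,\mathbf 1_{\mathcal E}\sum_{p\in G'}\mathbb E_aF_p^2.
$$

**Part (a).** Use Type I, $W_p=\delta_p$, and $G'=\{p:Q(a,p)\ge c/k^2\}$, with $c$ from item 4. By that item,
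$$
\mathbb E\,\mathbf 1_{\mathcal E}\sum_{p\in G'}\delta_p\,\partial_p\theta_p\ge c'k.
$$
Since $|\partial_p\delta_p|\le1$ almost everywhere, the other sum in (A.7) contributes at most $k\varepsilon$. Thus $c'k\le C+(k+\Gamma)\varepsilon$, and so $\varepsilon\ge c\min\{1,k/\Gamma\}$.

By (A.1), the state $a$ contributes at least $c\varepsilon^2/k$ to $\mathcal R_t$. Summing over the $k$ states proves (a).

**Part (b).** Here $\lesssim$ hides powers of $\log(kS)$, and $\operatorname{avg}$ is a uniform average over $[k]$. Use Type II. Since $\mathrm{softmax}(g)\ge\mathrm{softmax}(f)/(1+1/k)$, replacing $f$ by $g$ increases the loss by at most $1/k$.

Put $\tilde g=g-\operatorname{avg}g$ and $v=\operatorname{avg}\tilde g^2$. We have $|\tilde g_b|\le L$, and $e^z\ge1+z+z^2/(2+L)$ for $z\ge-L$. Hence $\log\operatorname{avg}e^{\tilde g}\ge cv/L^2$, and
$$
\log k-\mathcal L_t\le\frac1k+\operatorname*{avg}_a\,\mathbb E\,\mathbb E_a\Big[\operatorname*{avg}_bZ_{ab}\tilde g_b-c\,k\pi(a)\,\frac v{L^2}\Big]. \tag{A.8}
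$$

Fix $a$ and let $\varepsilon_a^2=\mathbb E\,\mathbb E_av$. In (A.7), take $G'=G$ and
$$
W_p=\frac{Z_{ab}Z_{ab'}Z_{a'b}Z_{a'b'}}{k^2(C\log k)^3},
$$
which is at most $\delta_p$ on $\mathcal E$. Then $\varepsilon\le\varepsilon_a$, and $\partial_pW_p=Y/(C\log k)^3$, where
$$
Y=(Z_{ab'}-Z_{ab})Z_{a'b}Z_{a'b'}+Z_{ab}Z_{ab'}(Z_{a'b}-Z_{a'b'}).
$$
Always $|Y|\le4k^6$, so events of probability $k^{-20}$ may be inserted or removed at negligible cost.

Average (A.7) over a uniformly random $a'$ and pairing $G$. The sum over $p$ becomes $K$ times an average over distinct $a',b,b'$, all different from $a$. The excluded triples form an $O(1/k)$ fraction, and $|Y|\lesssim1$ under items 1 and 2. Therefore
$$
\Big|\mathbb E\,\mathbb E_a\operatorname*{avg}_{a',b,b'}Y\,(\tilde g_b-\tilde g_{b'})\Big|\lesssim\frac{1+\sqrt S\,\varepsilon_a}k.
$$

Note that $\operatorname{avg}_{a'}Z_{a'b}=k\pi(b)$. So items 1 and 2 give $\operatorname{avg}_{a'}Y=Z_{ab'}-Z_{ab}+\tilde O(k^{-1/2})$. Also, since $\tilde g$ is centered,
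$$
\operatorname*{avg}_{b,b'}(Z_{ab'}-Z_{ab})(\tilde g_b-\tilde g_{b'})=-2\operatorname*{avg}_bZ_{ab}\tilde g_b.
$$
Bounding the error term by Cauchy–Schwarz, we obtain
$$
\Big|\mathbb E\,\mathbb E_a\operatorname*{avg}_bZ_{ab}\tilde g_b\Big|\lesssim\frac{1+\sqrt{S+k}\;\varepsilon_a}k.
$$

By item 2, the subtracted term in (A.8) has expectation at least $c\varepsilon_a^2/L^2-O(k^{-20})$. Maximizing the resulting quadratic in $\varepsilon_a$ gives $\log k-\mathcal L_t\lesssim(S+k)/k^2$. ∎

### A.5 Proof of Theorem 3.3

Notation in this section is independent of Sections A.1–A.4. Assume $\epsilon<1$. Choose $n\ge2$ with
$$
\mathbb E_\Pi H_\mu(x_{n+1}\mid x_1,\dots,x_n)\le\mathbb E_\Pi h(\mu)+\epsilon.
$$
For $w\in[k]^n$, define target logits $\Phi_b(w,\mu)=\log(\mu(b\mid w)+\epsilon/k)$. Using them, with $w$ the last $n$ tokens, gives loss at most $\mathbb E_\Pi h(\mu)+2\epsilon$.

These logits are uniformly bounded. So for a large constant $C_0$,
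$$
y(w,\mu)=\tfrac1k\mathbf 1+(\Phi-\operatorname{avg}\Phi)/C_0
$$
is a probability vector with entries at least $1/(2k)$. Our second head will output a weighted average of one-hot tokens, and the readout will multiply it by $C_0$. The loss is then bounded and Lipschitz in the head's output. It suffices to make that output arbitrarily close to $y(w,\mu)$, with probability arbitrarily close to one, for all large $t$.

Choose $\tau>0$ so that the set $\mathcal M$ of laws giving every word of length $n+1$ probability at least $\tau$ has prior mass close to one.

**First step: coordinates for the source.** For a word $u$ of length at most $n$, possibly empty, let $[u]=\prod_i\{1,u_i\}$. For each letter $c\ne1$, define
$$
\xi_{u,c}(\mu)=\frac{\mu([u]c)}{\mu([u]1)}.
$$
On $\mathcal M$, these coordinates lie in $[\tau,1/\tau]$.

They determine the marginals of length $n+1$ through formulas that are continuous on the positive orthant. To see this, induct on the length. Given $\mu([u])$, we recover
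$$
\mu([u]1)=\frac{\mu([u])}{1+\sum_c\xi_{u,c}},\qquad\mu([u]c)=\xi_{u,c}\,\mu([u]1).
$$
Inclusion–exclusion then recovers the probabilities of single words. Consequently $y(w,\mu)$ and $\log\mu(1^{n-1}b)$ are uniformly continuous functions of $\xi=\xi(\mu)$ on $\mathcal M$.

**Second step: a decision list.** Fix a small $\eta<\tau^2/3$. Take a finite Euclidean $\delta$-net inside $\xi(\mathcal M)$, where $\delta\sup_{\mathcal M}|\xi|\le\eta/2$. Let
$$
q(w)=q_0\sum_{l=0}^{n-1}k^lw_{n-l},
$$
so that distinct words receive distinct positive multiples of $q_0$.

List all pairs of a word and a net point as $(w^i,\xi^i)$, $i=1,\dots,I$, with $\xi^i=\xi(\mu^i)$. Order them by increasing $q(w^i)$, and break ties by decreasing $|\xi^i|$. Put $g_i=I+1-i$ and
$$
\Delta_i(w,\mu)=e^{-(q(w)-q(w^i))g_i}\langle\xi^i,\xi\rangle-|\xi^i|^2+\eta.
$$
Choose $q_0$ so large that $\Delta_i\le-\eta$ on $\mathcal M$ whenever $q(w^i)<q(w)$.

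Given $w$ and $\mu\in\mathcal M$, call $i$ *good* if $w^i=w$ and $|\xi^i-\xi|^2\le5\eta$. Choose $i^*$ with $w^{i^*}=w$ and $|\xi^{i^*}-\xi|\le\delta$. Then $\Delta_{i^*}\ge\eta/2$.

Every $i\le i^*$ with $\Delta_i>-\eta$ is good. Indeed, such an $i$ has $w^i=w$ and $|\xi^i|\ge|\xi|-\delta$, so
$$
|\xi-\xi^i|^2\le|\xi|^2-|\xi^i|^2+4\eta\le5\eta.
$$

Let $\Lambda_i=e^{Tg_i^2/2}$. As $T\to\infty$, the softmax of any numbers
$$
L_i=\Lambda_i(\Delta_i+o(1)) \tag{A.9}
$$
concentrates on good indices. To check this, note that $L_{i^*}\to\infty$, that earlier indices which are not good have $L_i<0$, and that later indices have $L_i=o(\Lambda_{i^*})$. The concentration is uniform in $w$ and $\mu\in\mathcal M$ whenever the $o(1)$ terms are.

**Third step: the list as a Laplace transform.** A *probe* of type $(u,c,g)$ reads $|u|+1$ consecutive tokens. Its cost is $0$ on $[u]1$, is $g$ on $[u]c$, and is $\infty$ otherwise. This cost is a sum of single-token costs in $[0,\infty]$, each vanishing on the letter $1$. For $\beta>0$,
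$$
\mathbb E_\mu e^{-\beta\,\mathrm{cost}}=\mu([u]1)\,\big(1+\xi_{u,c}\,e^{-\beta g}\big).
$$

For each $i',u,c$, take
$$
\Big\lceil\xi^{i'}_{u,c}\exp\Big(q(w^{i'})g_{i'}+\tfrac T2\big((I+1)^2-i'^2\big)\Big)\Big\rceil
$$
probes of type $(u,c,g_{i'})$. Let $M(\beta)$ be the product of the transforms of all these probes. We have the identity
$$
\tfrac12\big((I+1)^2-i'^2\big)-ig_{i'}=\tfrac12\big(g_i^2-(i-i')^2\big).
$$
So at $\beta=iT+q(w)$ the probes with $i'=i$ dominate. Uniformly on $\mathcal M$, as $T\to\infty$,
$$
\log\frac{M(iT+q(w))}{M(\infty)}=\Lambda_i\Big(e^{-(q(w)-q(w^i))g_i}\langle\xi^i,\xi\rangle+o(1)\Big). \tag{A.10}
$$

Fix $T$ large. Place the probes at disjoint intervals of lags, all at least $n$. Let $\zeta_j$ be their total cost when read backward from position $j$. Set $\zeta_j=\infty$ also if any of $x_{j-1},\dots,x_{j-n+1}$ differs from $1$.

Place the probes one at a time, each sufficiently far beyond the previous ones. At each placement, mixing makes the expectation factor in the limit for every $\mu$, and hence in $\Pi$-probability. We can thus arrange that
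$$
\mathbb E_\mu\big[e^{-\beta\zeta_j}\mathbf 1\{x_j=b\}\big]=(1\pm\eta)\,\mu(1^{n-1}b)\,M(\beta) \tag{A.11}
$$
for all $b$ and the finitely many $\beta=iT+q(w)$, outside a set of arbitrarily small prior mass.

**Fourth step: the second head.** Let $w$ be the last $n$ tokens. Give position $j$, with $t-j\equiv i\pmod I$, the score
$$
-(iT+q(w))\,\zeta_j+B_i(x_j),\qquad B_i(b)=-\Lambda_i(|\xi^i|^2-\eta)+\log\frac{y_b(w^i,\mu^i)}{\mu^i(1^{n-1}b)}, \tag{A.12}
$$
and the value $e_{x_j}$.

Mixing implies that the $I$-th power of the shift is ergodic. Apply the ergodic theorem to each residue class and each of the finitely many possible $w$. By (A.10) and (A.11), as $t\to\infty$ the output approaches, in probability, the normalization of the vector with entries
$$
\sum_i(1\pm\eta)\,e^{L_i}\,y_b(w^i,\mu^i)\,\frac{\mu(1^{n-1}b)}{\mu^i(1^{n-1}b)},
$$
where $L_i$ is as in (A.9). The last ratios are bounded on $\mathcal M$, and the weights concentrate on good indices. By the first step, the normalized vector is arbitrarily close to $y(w,\mu)$ if $\eta$ is small and then $T$ is large.

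**Fifth step: realization in (2).** Embed $x$ as $(e_x,0,0)\in\mathbb R^{3k}$. In the first layer take $W_Q=0$ and one-hot keys. The relative embeddings can then give token $b$ at lag $l$ any positive unnormalized weight $\omega_l(b)$. Write the weighted average $z_j$ of the one-hot tokens to the second block.

Let $\kappa_l(b)$ be the single-token probe cost at lag $l$, and zero where there is no probe. Put $Z=\sum_{l=1}^{n-1}k^l$. For small $s>0$, take
$$
\omega_l(b)=\begin{cases}k^l/Z,&1\le l\le n-1,\\ s\min\{\kappa_l(b),s^{-1/2}\}+s^22^{-l},&\text{otherwise.}\end{cases}
$$
As $s\to0$,
$$
\zeta_j^s:=\frac1s\sum_{b\ne1}z_j(b)\to\zeta_j\ \text{ in }[0,\infty],\qquad q^s:=q_0\Big(x_t+Z\sum_bb\,z_t(b)\Big)\to q(w).
$$
Both limits are uniform over sequences and over positions beyond the largest probe lag. Both quantities are linear in the residual stream.

In the second layer, use the key $(\zeta_j^s,e_{x_j})$, the query $\sqrt d\,(-q^s,0)$, and the relative embedding $\sqrt d\,(-iT,B_i)$. Write the value $e_{x_j}$ to the third block. This gives the score (A.12), with $\zeta^s_j$ and $q^s$ in place of $\zeta_j$ and $q(w)$.

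The exponentiated scores are bounded independently of $s$. They converge uniformly as $s\to0$, apart from finitely many initial positions, which are negligible as $t\to\infty$. For every $\mu$, the limiting average weight in the fourth step is positive. So a small fixed $s$ preserves the approximation outside a set of arbitrarily small prior mass.

The limiting loss is therefore at most $\mathbb E_\Pi h(\mu)+3\epsilon$. Replacing $\epsilon$ by $\epsilon/3$ completes the proof. ∎
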